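# SUFFICIENCY OF EXACT PENALTY MINIMIZATION WITHOUT AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Mangasarian's theorem that, once the penalty parameter exceeds an explicit threshold, the minimizers of the exact penalty function are precisely the solutions of the underlying convex program. The assumptions are differentiability, a relaxed Slater condition, an asymptotic constraint qualification, and boundedness of the objective gradient on the feasible set. A solution is not assumed to exist. The original proof depends on a global error bound for convex inequalities. Ours obtains the sufficiency half of the theorem by applying the elementary necessity half to a perturbed objective. The threshold is unchanged, and its finiteness is proved as well.

AMS (MOS) Subject Classifications: 90C25, 90C30

Key Words: Convex programming, exact penalty functions, Lagrange multipliers, regularization

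## 1. Introduction

Our subject is the convex program

$$(1.1)\qquad \text{minimize } f(x)\quad\text{over}\quad S:=\{x\in R^n \mid g(x)\le 0\}$$

with differentiable convex $f:R^n\to R$ and $g:R^n\to R^m$, together with its exact penalty function

$$(1.2)\qquad P(x,\alpha):=f(x)+\alpha\, e g(x)_+=f(x)+\alpha\sum_{j=1}^m\max\{0,g_j(x)\}.$$

Let $L$ index the affine components of $g$ and $N$ the others. The relaxed Slater constraint qualification is

$$(1.3)\qquad g_N(\hat x)<0,\quad g_L(\hat x)\le 0\quad\text{for some }\hat x\in R^n.$$

Zangwill [13] related the minimizers of (1.2) to the solutions of (1.1) for solvable programs with a strictly feasible point. Bertsekas [1] and Han and Mangasarian [6] gave thresholds for $\alpha$ in terms of optimal multipliers. In [9, Theorem 3.1] Mangasarian obtained, under the assumptions of Theorem 3.1 below, a threshold $\bar\alpha_3=\beta\mu$ which refers to neither a solution nor an optimal multiplier. Here $\beta$ bounds $\|\nabla f\|_1$ on $S$, and $\mu$ is a condition constant of the constraints. His proof quotes from [8, Theorem 2.1] both the finiteness of $\mu$ and the global error bound

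$$(1.4)\qquad \min_{p\in S}\|x-p\|_\infty\le\mu\, e g(x)_+\quad\text{for all }x\in R^n.$$

The shortest proofs known to us follow the same route, which is now standard in exact penalization [2, 3, 4, 12]. One finds a point of $S$ nearest to $x$ in the $\infty$-norm and writes down the optimality condition of this nondifferentiable problem. One then estimates its multipliers to reach (1.4), and finally compares the values of $f$ at the two points. A different route, through Ekeland's principle [5], is taken by Zaslavski [14] and by Jiao, Pham and Tuyen [7]. It covers nonconvex problems, but gives exactness for all sufficiently large $\alpha$ rather than the value $\beta\mu$.

The purpose of this note is to show that the multiplier estimate is enough by itself, because *sufficiency follows from necessity*. Suppose that $\bar x$ minimizes $P(\cdot,\alpha)$. Add to $f$ a smooth coercive term of small slope whose only minimizer is $\bar x$. The perturbed program has a solution, and by necessity that solution minimizes the perturbed penalty function. But the only minimizer of that function is $\bar x$, so $\bar x$ is feasible. Table 1 compares the two arguments.

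| Step | Proof through (1.4) | Present proof |
|---|---|---|
| Estimate of basic multipliers | Used | Used |
| Finiteness of $\mu$ | Used | Used |
| Optimality condition for a nearest point in the $\infty$-norm | Used | Not used |
| Global error bound | Used | Not used |
| Comparison of $f$ at a point and at its projection | Used | Not used |
| Minimization of a smooth perturbation of $f$ | Not used | Used |

Table 1: Ingredients of complete proofs of [9, Theorem 3.1].

The individual devices are old. Lemma 2.1 is the necessity argument of [6] and [9], stated for an arbitrary objective. The finiteness of $\mu$ is due to [8], and we reprove it by the usual normalization argument. A small coercive term is the familiar means of forcing attainment in Tikhonov regularization and in [5]. A term that makes a given minimizer unique appears in McShane's proof of the multiplier rule [10]. Our contribution is the use of these devices to deduce sufficiency from necessity with no loss in the threshold. Sections 2 and 3 contain the whole proof. Section 4, which is not needed for it, applies the same argument to a program that has no global error bound.

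We close this section with notation. The vector of ones is $e$, the vector $y_+$ has components $\max\{0,y_j\}$, and juxtaposition of vectors denotes their scalar product. Gradients are rows, and $A_j$ is row $j$ of a matrix $A$. For $I\subset\{1,\dots,m\}$, $g_I$ consists of the $g_j$ with $j\in I$, and $\nabla g_I$ is its Jacobian. The supremum of an empty set of nonnegative numbers is $0$.

## 2. Exact Penalty Minimization at a Given Solution

In this section we prove the one estimate that is needed. It rests on two textbook facts.

**(K)** *Karush-Kuhn-Tucker theorem* [11, Theorems 28.2 and 28.3]. Let $F$ and $g$ be differentiable and convex on $R^n$, let (1.3) hold, and let $p$ minimize $F$ over $S$. Then $\nabla F(p)+u\nabla g(p)=0$ for some $u\ge0$ with $u_j=0$ whenever $g_j(p)<0$.

**(C)** *Carathéodory's theorem for cones* [11, Corollary 17.1.2]. A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent, possibly empty, subfamily of them.

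For $p\in S$, let $\mu(p)$ be the supremum of $\|w\|_\infty$ over all nonempty $I\subset\{1,\dots,m\}$ and all $w\in R^I$ such that

$$(2.1)\qquad g_I(p)=0,\quad \nabla g_I(p)\text{ has linearly independent rows},\quad w>0,\quad \|w\nabla g_I(p)\|_1=1.$$

This number does not depend on the objective. It is finite because $w\mapsto w\nabla g_I(p)$ is injective for each of the finitely many admissible $I$.

**2.1 Lemma** (Necessity for an arbitrary objective) *Let $F:R^n\to R$ and $g:R^n\to R^m$ be differentiable and convex, and let (1.3) hold. If $p$ minimizes $F$ over $S$, then $p$ minimizes $F(x)+\alpha\, eg(x)_+$ over $R^n$ for every $\alpha\ge\mu(p)\|\nabla F(p)\|_1$.*

**Proof** Take $u$ from (K). By (C) we may assume that the gradients $\nabla g_j(p)$ with $j\in I:=\{j\mid u_j>0\}$ are linearly independent. If $I$ is empty, then $u=0$. Otherwise $\nabla F(p)=-u_I\nabla g_I(p)\ne0$, and $w:=u_I/\|\nabla F(p)\|_1$ satisfies (2.1). In both cases

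$$\|u\|_\infty\le\mu(p)\|\nabla F(p)\|_1\le\alpha.$$

The convex function $F+ug$ has zero gradient at $p$, so for every $x\in R^n$

$$F(p)+\alpha\, eg(p)_+=F(p)+ug(p)\le F(x)+ug(x)\le F(x)+\alpha\, eg(x)_+.\qquad\square$$

## 3. Exact Penalty Characterization When No Solution Is Given

We can now prove [9, Theorem 3.1]. The threshold (3.3) is the one given there, and (3.2) is the asymptotic constraint qualification of [8, 9] in our notation. The additional hypothesis $\beta\ne0$ of [9] is not needed.

**3.1 Theorem** (Exact penalty characterization with an explicit threshold) *Let $f:R^n\to R$ and $g:R^n\to R^m$ be differentiable and convex, let (1.3) hold, let*

$$(3.1)\qquad \beta:=\sup_{x\in S}\|\nabla f(x)\|_1<\infty,$$

*and let the following condition be satisfied.*

> (3.2) *Let $I$ be nonempty, and let $\{p^k\}\subset S$ be any sequence such that $g_I(p^k)=0$ and $\nabla g_I(p^k)$ has linearly independent rows. Form $A^k$ from $\nabla g_I(p^k)$ by dividing row $j$ by its norm for each $j$ such that the sequence $\{\nabla g_j(p^k)\}$ is unbounded. Then for every accumulation point $A$ of $\{A^k\}$ there is a $z\in R^n$ with*
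> $$A_jz>0\ \text{ for } j\in I\cap N,\qquad A_jz\ge0\ \text{ for } j\in I\cap L.$$

*Then the threshold*

$$(3.3)\qquad \bar\alpha_3:=\beta\mu,\qquad\text{where}\quad \mu:=\sup_{p\in S}\mu(p),$$

*is finite. Every solution of (1.1) minimizes $P(\cdot,\alpha)$ over $R^n$ for all $\alpha\ge\bar\alpha_3$. Conversely, if $\bar x$ minimizes $P(\cdot,\alpha)$ over $R^n$ for some $\alpha>\bar\alpha_3$, then $\bar x$ solves (1.1).*

**Proof** (Finiteness) Suppose that $\mu=\infty$. Then for one fixed $I$ there are $p^k\in S$ and $w^k$ satisfying (2.1) with $\|w^k\|_\infty\to\infty$. Pass to a subsequence on which each $\|\nabla g_j(p^k)\|$, $j\in I$, either is bounded or tends to infinity. The matrices $A^k$ of (3.2) are then bounded, and we may assume that $A^k\to A$.

Write $\nabla g_j(p^k)=s_j^kA_j^k$ and put $v_j^k:=s_j^kw_j^k$. Since $s_j^k\ge1$ for large $k$, we have $\|v^k\|_\infty\to\infty$, whereas $\|v^kA^k\|_1=1$. Hence an accumulation point $v$ of $v^k/\|v^k\|_\infty$ satisfies

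$$v\ge0,\qquad v\ne0,\qquad vA=0.$$

With $z$ from (3.2), the equation $vAz=0$ forces $v_j=0$ for $j\in I\cap N$. The remaining rows of $A$ are the constant gradients of the affine $g_j$, $j\in I\cap L$, which are linearly independent by (2.1). So $vA=0$ gives $v=0$, a contradiction.

(Necessity) Apply Lemma 2.1 with $F=f$.

(Sufficiency) Let $\bar x$ minimize $P(\cdot,\alpha)$, where $\alpha>\beta\mu$. Choose $\varepsilon>0$ with $\mu(\beta+n\varepsilon)\le\alpha$, and put

$$h(x):=\sqrt{1+\|x-\bar x\|_2^2}.$$

This function is differentiable and convex, satisfies $\|\nabla h\|_1\le n$, tends to infinity with $\|x\|$, and has $\bar x$ as its only minimizer.

On the nonempty closed set $S$ we have $f=P(\cdot,\alpha)\ge P(\bar x,\alpha)$. Therefore $F:=f+\varepsilon h$ attains its minimum over $S$ at some point $p$. Since

$$(3.4)\qquad \mu(p)\|\nabla F(p)\|_1\le\mu(\beta+n\varepsilon)\le\alpha,$$

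Lemma 2.1 shows that $p$ minimizes

$$P(\cdot,\alpha)+\varepsilon h$$

over $R^n$. But $\bar x$ minimizes the first term and is the only minimizer of the second, so it is the only minimizer of the sum. Hence $\bar x=p\in S$. Since $P(\cdot,\alpha)=f$ on $S$, the point $\bar x$ solves (1.1). $\square$

The finiteness argument is unchanged if the unbounded rows in (3.2) are divided by the norm of the block that they form, rather than one at a time. The strict inequality $\alpha>\bar\alpha_3$ cannot be relaxed. For $f(x)=-x$ and $g(x)=x$ on $R$ we have $\bar\alpha_3=1$, and every infeasible point minimizes $P(\cdot,1)$.

## 4. An Application: Programs Without a Global Error Bound

The necessity and sufficiency arguments each used the constants $\beta$ and $\mu$ at a single feasible point, and that point has a nearly optimal objective value. It is therefore enough to bound them on a level set.

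**4.1 Corollary** (Threshold from a level set) *Let $f$ and $g$ be differentiable and convex on $R^n$, let (1.3) hold, and let $t>f(x^0)$ for some $x^0\in S$. Suppose that the suprema $\beta_t$ of $\|\nabla f(p)\|_1$ and $\mu_t$ of $\mu(p)$ over $S_t:=\{p\in S\mid f(p)\le t\}$ are finite. Then the necessity and sufficiency statements of Theorem 3.1 hold with $\beta_t\mu_t$ in place of $\bar\alpha_3$.*

**Proof** Every solution of (1.1) lies in $S_t$, so Lemma 2.1 gives necessity. For sufficiency, repeat the proof above with $\varepsilon>0$ so small that $\mu_t(\beta_t+n\varepsilon)\le\alpha$ and $f(x^0)+\varepsilon h(x^0)\le t$. Then $f(p)\le F(p)\le F(x^0)\le t$. Thus $p\in S_t$, and (3.4) holds with $\beta_t$ and $\mu_t$. $\square$

As an illustration, take

$$f(x)=x_1,\qquad g(x)=\sqrt{1+x_1^2+x_2^2}-x_1-1$$

on $R^2$. Then $S=\{x\mid x_2^2\le2x_1\}$ and $g(1,0)<0$. At the points $(s^2/2,\,2s)$ we have $g\le3$, while their distance from $S$ tends to infinity with $s$. Hence (1.4) fails for every finite constant.

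On the other hand, $\mu(p)=(1+p_1)/(1+|p_2|)$ on the boundary of $S$, and $\mu(p)=0$ in its interior. For $t=2$ this gives $\beta_t=\mu_t=1$, so Corollary 4.1 supplies the threshold $1$. The argument of Section 3 thus applies in situations where no global error bound exists.
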